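# Minimal sample size in balanced ANOVA models with integer parameters, and the price of the denominator degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spangl, Kaiblinger, Ruckdeschel and Rasch showed that the smallest balanced ANOVA experiment with a given power is found by increasing one "pivot" parameter and holding the others at 2, provided the parameters may be real numbers. We determine which values the other parameters can take when all are integers and the pivot belongs to a random factor. Let $q$ be the critical value of the limiting $\chi^2$-test, and let $d$ be the number of denominator degrees of freedom per level of the pivot factor. For $\alpha\le0.15$ and required power at least $1-1/e$, the pivot effect holds for all effect sizes and variance components if and only if $q\ge2d$. If the number $n$ of replicates is the only other parameter, its optimal values are exactly the primes $n<2+2d/q$. These results follow from two theorems on the $F$-test itself. Power curves with different denominator degrees of freedom and proportional noncentrality parameters cross at most once. Also, the first-order approximation to the cost of estimating the variance can be turned into bounds for finite samples.

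Noncentral $F$-distribution. Power. Pivot effect. Experimental size determination.

**MSC 2020:** 62K05; 62J10; 62E15.

## 1. Introduction

Let $A$ be a fixed factor with $a$ levels in a balanced normal ANOVA model, and suppose that the hypothesis of no $A$-effect is tested by an exact $F$-test of level $\alpha$. We use the assumptions and notation of Spangl et al. (2019). Crossing is written $A\times B$, nesting of $B$ in $A$ is written $A\succ B$, and random factors are bold. The *parameters* of a design are the numbers $b,c,u,v$ of levels of the other factors and the number $n$ of replicates. Each is at least 2.

Spangl et al. (2019, Theorem 2.7) single out one parameter of each model, the pivot. For real parameters, the minimal sample size is reached when every other parameter equals 2. Their Example 4.1 shows that this can fail for integers: in the model $A\times\boldsymbol B$ with $a=15$ and $\alpha=0.1$, the best design has $(b,n)=(3,3)$. They consider such an obstruction unrealistic. We ask for which models and levels it exists, and which designs can then be optimal.

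Rounding trades a small loss of noncentrality against a gain in denominator degrees of freedom (d.f.), so the answer depends on the rate of exchange between the two. The known monotonicity theorems for the $F$-test (Ghosh, 1973; Finner and Roters, 1997) give the direction of each effect but do not weigh one against the other. For the $t$-test, the rate is known approximately or to first order (Walsh, 1949; Hodges and Lehmann, 1970; Guenther, 1981), and it has been studied numerically in connection with matching (Martin et al., 1993). We are not aware of earlier finite-sample results that decide the comparison. We prove the following.

- The noncentrality that compensates a loss of denominator d.f. is, in relative terms, strictly increasing in the required power. Its range is explicit (Theorem 2.1).
- This price has elementary bounds for finite d.f., and the lower bounds have the best constant (Theorem 2.3).
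- When the pivot belongs to a random factor, the values of the other parameters in optimal integer designs can be listed exactly (Theorem 2.5). For example, in $A\times\boldsymbol B$ at $\alpha=0.05$, two replicates are always optimal if and only if $a\le8$.

Section 2 states these results. Section 3 treats the parameters that Section 2 regards as given. Appendix A contains the proofs of the theorems.

## 2. Main results

Fix $\alpha\in(0,1)$ and the numerator d.f. $p\ge1$. The denominator d.f. $\nu>0$ may be real. For $P\in(\alpha,1)$, let $\Lambda(\nu)=\Lambda(\nu,P)$ be the noncentrality parameter at which the $F$-test has power $P$. A test with noncentrality $\lambda$ thus reaches power $P$ if and only if $\lambda\ge\Lambda(\nu)$. We write

$$
q=\chi^2_{p;1-\alpha},\qquad F_\nu=F_{p,\nu;1-\alpha},\qquad 
x_\nu=\frac{pF_\nu}{\nu+pF_\nu},\qquad 
\gamma_\nu=\frac{x_\nu^{p/2}(1-x_\nu)^{\nu/2}}{B(p/2,\nu/2)} .
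$$

### 2.1. The required noncentrality parameter

Our first result describes how the price of lost d.f. depends on the power.

**Theorem 2.1.** *Let $0<\nu_1<\nu_2$. The ratio $\Lambda(\nu_1,P)/\Lambda(\nu_2,P)$ is strictly increasing in $P$, and it maps $(\alpha,1)$ onto the interval $(\varrho_-,\varrho_+)$, where*

$$
\varrho_-=\frac{\gamma_{\nu_2}}{\gamma_{\nu_1}},\qquad \varrho_+=\frac{1-x_{\nu_2}}{1-x_{\nu_1}} .
$$

*Consequently, if test 1 has denominator d.f. $\nu_1$ and noncentrality $\varrho\lambda$, and test 2 has denominator d.f. $\nu_2$ and noncentrality $\lambda$, then the following hold.*

*(i) If $\varrho\le\varrho_-$, test 2 is more powerful for every $\lambda>0$.*

*(ii) If $\varrho\ge\varrho_+$, test 1 is more powerful for every $\lambda>0$.*

*(iii) Otherwise the power curves cross at exactly one $\lambda>0$, and test 2 is more powerful beyond the crossing.*

The proof is given in Appendix A.

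**Example 2.2.** Compare $b$ randomized complete blocks, with block variance $\sigma_\beta^2$ and error variance $\sigma^2$, to a completely randomized design with $b$ replicates and variance $\sigma_\beta^2+\sigma^2$. Here $\nu_1=(a-1)(b-1)$, $\nu_2=a(b-1)$ and $\varrho=1+\sigma_\beta^2/\sigma^2$. For $a=b=3$ and $\alpha=0.05$ we have $x_\nu=1-\alpha^{2/\nu}$, which gives $\varrho_-\approx1.220$ and $\varrho_+\approx1.648$. Blocking therefore loses against every alternative if $\sigma_\beta^2/\sigma^2\le0.22$, and wins against every alternative if $\sigma_\beta^2/\sigma^2\ge0.65$. For $\varrho_-<\varrho<\varrho_+$ it wins only against small effects.

### 2.2. Bounds for the required noncentrality parameter

The second result bounds the price at a given power.

**Theorem 2.3.** *Fix $P\in(\alpha,1)$. The function $\Lambda(\nu)$ is strictly decreasing, and it has the following properties.*

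*(i) $\Lambda(\nu)\big/(1+pF_\nu/\nu)$ is strictly increasing for $\nu>0$.*

*(ii) If $q\ge p$, then $\Lambda(\nu)\big/\sqrt{1+q/\nu}$ is strictly decreasing for $\nu>0$.*

*(iii) If $q\ge2p$ and $P\ge1-1/e$, then $\Lambda(\nu)\big/\bigl(1+\frac{q}{2\nu}\bigr)$ is strictly decreasing for $\nu\ge2$.*

*(iv) As $\nu\to\infty$, we have $-\frac{d}{d\nu}\log\Lambda(\nu)\sim\frac{q}{2\nu^2}$. Hence the constant $q$ in the denominators in (ii) and (iii) cannot be increased.*

The proof is given in Appendix A.

**Remark 2.4.** (i) Let $\Lambda(\infty)$ be the noncentrality required by the $\chi^2$-test. If $q\ge p$, then for every $\nu$ and every power,

$$
\sqrt{1+\frac q\nu}<\frac{\Lambda(\nu)}{\Lambda(\infty)}<1+\frac{pF_\nu}{\nu}.
$$

Under the hypotheses of Theorem 2.3(iii), the lower bound improves to $1+q/(2\nu)$.

(ii) For $p=1$, Theorem 2.3(iv) corresponds to the classical deficiency $q/2$ of the two-sided $t$-test (Hodges and Lehmann, 1970; Guenther, 1981). We do not claim this first-order term as new. Our contribution is the monotonicity for finite $\nu$, which permits the comparison of any two designs.

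### 2.3. Minimal sample size

We consider the models in Table 1 of Spangl et al. (2019) whose pivot is the number of levels of a random factor. We rename the factors so that the pivot is $b$. Let $K$ be the product of the other free parameters, and put $N=bK$. The sample size is a fixed multiple of $N$. By Theorems 2.1 and 2.4 of that paper, the denominator d.f. are $\nu=d(b-1)$, and the noncentrality parameter is

$$
\lambda=\frac{N\theta}{n\sigma_1^2+\sigma^2}\quad(\text{class I, }K=n),\qquad
\lambda=\frac{N\theta}{cn\sigma_1^2+n\sigma_2^2+\sigma^2}\quad(\text{class II, }K=cn).
\tag{1}
$$

Here $\theta>0$ is a fixed multiple of $\delta^2$, where $\delta$ is the range of $A$-effects to be detected. The error variance is $\sigma^2>0$, and $\sigma_1^2,\sigma_2^2\ge0$ are variance components, with $\sigma_2^2=0$ if $C$ is fixed. Table 1 gives $p$ and $d$. Note that always $d\ge p$, and that $d\le p+1$ in class II.

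**Table 1.** Models whose pivot $b$ belongs to a random factor. The factor $V$ may be fixed or random. A model of class II with given $c$ belongs to class I.

| Class | Model | Given | $p$ | $d$ |
|---|---|---|---|---|
| I | $A\times\boldsymbol B$ | | $a-1$ | $a-1$ |
| I | $A\succ\boldsymbol B$ | | $a-1$ | $a$ |
| I | $A\times(C\succ\boldsymbol B)$ | $c$ | $a-1$ | $(a-1)c$ |
| I | $A\succ C\succ\boldsymbol B$, $(A\times C)\succ\boldsymbol B$ | $c$ | $a-1$ | $ac$ |
| I | $(V\succ A)\times\boldsymbol B$ | $v$ | $v(a-1)$ | $v(a-1)$ |
| I | $V\succ A\succ\boldsymbol B$ | $v$ | $v(a-1)$ | $va$ |
| II | $A\times\boldsymbol B\times C$, $(A\succ C)\times\boldsymbol B$, $(A\times\boldsymbol B)\succ C$, $A\times(\boldsymbol B\succ C)$, $(A\times\boldsymbol B)\succ\boldsymbol C$, $A\times(\boldsymbol B\succ\boldsymbol C)$ | | $a-1$ | $a-1$ |
| II | $A\succ\boldsymbol B\succ C$, $(A\succ\boldsymbol B)\times C$, $A\succ\boldsymbol B\succ\boldsymbol C$ | | $a-1$ | $a$ |

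As in the counterexample of Spangl et al., the variance components are specified. An integer design is *feasible* if its power is at least $P$. It is *optimal* if it has the least size among feasible designs and the greatest power among designs of that size. If $\sigma_2^2=0$, then $c$ and $n$ are interchangeable in class II, and we take $n\le c$. A value of the non-pivot parameters *occurs* if it belongs to an optimal design for some $\delta$ and some variance components.

**Theorem 2.5.** *Fix $\alpha\le0.15$ and $P\in[1-1/e,1)$.*

*(i) In class I, the value $n$ occurs if and only if $n$ is a prime and $(n-2)q<2d$.*

*(ii) In class II, the pair $(c,n)=(2,2)$ occurs. The pair $(3,2)$ occurs if and only if $q<2d$, and the pair $(3,3)$ occurs if and only if $q<6d/5$. No other pair occurs.*

*(iii) In both classes, the minimal sample size is attained with all non-pivot parameters equal to 2, for every $\delta$ and all variance components, if and only if*

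$$q\ge2d .$$

*Every value that occurs, other than $n=2$ or $(c,n)=(2,2)$, does so for infinitely many $b$, and also with strictly positive variance components.*

The proof is given in Appendix A. The criteria do not involve $P$, and Table 2 evaluates them at the usual levels.

**Table 2.** Values of $a$ for which the pivot effect always holds for integers, when $p=a-1$. The entries come from the $\chi^2$-quantiles for $p\le30$. Larger $p$ are excluded by the Chernoff bound $\mathbb P(\chi_p^2\ge2p)\le(2/e)^{p/2}$. Two cases are close: $\chi^2_{2;0.95}=5.991<6$ and $\chi^2_{16;0.99}=31.9999<32$.

| | $\alpha=0.1$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
| $d=a-1$, as in $A\times\boldsymbol B$ | $a\le4$ | $a\le8$ | $a\le16$ |
| $d=a$, as in $A\succ\boldsymbol B$ | none | none | $a\le13$ |

**Example 2.6.** (i) The counterexample of Spangl et al. has $q=21.06$ and $2d=28$, so it lies in the range where $n=3$ occurs.

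(ii) For $\alpha\le0.15$ we have $q\ge p+1$ (Lemma A.5). In the two-way models, an optimal design therefore never has more than three replicates.

(iii) In $A\succ C\succ\boldsymbol B$ with $a=2$, $c=5$ and $\alpha=0.05$, we have $2+2d/q\approx7.2$. The optimal numbers of replicates are exactly $2,3,5,7$.

**Remark 2.7.** (i) Where the obstruction exists, it saves little. Let $K_0=2$ in class I and $K_0=4$ in class II. If a design of size $N$ is feasible, then so is the design with $K=K_0$ and $b=\lceil N/K_0\rceil$. Moreover, in class I an optimal design with $n=3$ must have a larger $\lambda$ than the design $((N-1)/2,2)$, which forces $\sigma^2>(N-3)\sigma_1^2$. This supports the practical advice of Spangl et al.

(ii) The conditions on $\alpha$ and $P$ cover the customary choices. We do not claim that they are the weakest possible.

## 3. Models with further free parameters

Spangl et al. also allow the numbers of levels of $U$ and $V$, and of the fixed factors, to vary. These two kinds of parameters behave in opposite ways.

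**Lemma 3.1.** *Let $0<\alpha<P<1$.*

*(i) If $A$ is nested in $V$ and $v$ is free, then an optimal design has $v=2$. The same holds for $U$.*

*(ii) In the fixed models $A\times B$ and $A\succ B$, whose pivot is $n$, the value $b$ occurs if and only if it is a prime.*

*Proof.* (i) Let $\ell$ be the pivot. By Theorems 2.1 and 2.4 of Spangl et al., the numerator d.f. are proportional to $v$, the denominator d.f. are proportional to $v(\ell-1)$, and $\lambda/\ell$ is free of $\ell$ and nonincreasing in $v$. If $v\ge3$, replace $(v,\ell)$ by $(2,\lfloor v\ell/2\rfloor)$. The size does not increase, the numerator d.f. decrease, and $\lambda$ increases. The denominator d.f. do not decrease, because $2(\lfloor v\ell/2\rfloor-1)\ge v\ell-3\ge v(\ell-1)$. The power is nonincreasing in the numerator d.f. and nondecreasing in the denominator d.f. (Ghosh, 1973, Theorems 5 and 6), and it is strictly increasing in $\lambda$. So the new design is better. The argument for $u$ is the same.

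(ii) With $N=bn$ we have $\nu=a(N-b)$ and $\lambda=N\theta/\sigma^2$. For given $N$, the best $b$ is the least prime factor of $N$. Conversely, fix a prime $b$ and let $n$ be a large prime. The design $(b,n)$ is feasible at $\theta/\sigma^2=\Lambda(a(N-b))/N$. Every smaller design requires $\theta/\sigma^2>\Lambda(aN)/(N-1)$. By Theorem 2.3(iv), $\Lambda(a(N-b))/\Lambda(aN)=1+O(N^{-2})$, which is less than $N/(N-1)$ for large $N$. ∎

Part (ii) shows that there is no finite list as in Theorem 2.5 for the fixed two-way models.

## 4. Conclusions

The relative cost of losing denominator d.f. increases with the required power, and it can be bounded below in terms of the $\chi^2$-quantile $q$ alone. The bounds are precise enough to settle the integer sample size problem for the models in Table 1. The pivot effect is exact when $q\ge2d$. When $q<2d$ it has infinitely many exceptions, and their non-pivot parameters form a finite, explicit list of primes.

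## Appendix A. Proofs

We begin with a series for a parameter derivative of the regularized incomplete beta function $I_x(u,s)$. Its useful feature is that the weights are positive and do not depend on $u$. For other results on the dependence of $I_x$ and its quantiles on the parameters, see Karp (2015) and Askitis (2017). In this appendix $u$ is a real variable, and all sums over $k$ start at $0$.

**Lemma A.1.** *For $u,s>0$ and $0<x<1$, put $z=x/(1-x)$ and*

$$
w_k=x\int_0^1\xi^{s-1}\bigl(x+(1-x)\xi\bigr)^k\,d\xi,\qquad 
g(u)=\frac{x^{u-1}(1-x)^s}{B(u,s)},\qquad 
\kappa(u)=\sum_k\frac{w_k}{u+s+k}.
$$

*Then $\partial_sI_x(u,s)=g(u)\kappa(u)$. Moreover,*

$$
w_k\ge\frac{z}{s(1+z)+k},\qquad\text{and}\qquad w_k\le\frac z{s-1+k}\quad\text{if }s>1. \tag{2}
$$

*The first inequality is strict for $k\ge1$.*

*Proof.* Write $h=x+(1-x)\xi$ and $W_k(x)=\int_0^1\xi^{s-1}h^k\,d\xi$, so that $w_k=xW_k$. Differentiating $W_k$ in $x$, and integrating $\partial_\xi(\xi^sh^k)$ over $(0,1)$, we get

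$$
(1-x)W_k'=k(W_{k-1}-W_k),\qquad 1=(s+k)W_k-kxW_{k-1}. \tag{3}
$$

Hence

$$
x(1-x)W_k'=\bigl(s+k(1-x)\bigr)W_k-1. \tag{4}
$$

Since $W_k'\ge0$, strictly for $k\ge1$, this gives the lower bound in (2). The upper bound follows from $\xi\le e^{-(1-\xi)}$ and $h\le e^{-(1-x)(1-\xi)}$.

Let $f$ be the Beta$(u,s)$ density. By (4),

$$
\frac{d}{dx}\,\frac{g(u)w_k}{u+s+k}=f(x)\Bigl[(1-x)W_k-\frac1{u+s+k}\Bigr].
$$

The product $g(u)w_k$ vanishes at $x=0$. Therefore

$$
g(u)\sum_{k<l}\frac{w_k}{u+s+k}=\int_0^xf(y)\,\Sigma_l(y)\,dy,\qquad 
\Sigma_l(y)=\sum_{k<l}\Bigl[(1-y)W_k(y)-\frac1{u+s+k}\Bigr].
$$

Since $W_k(0)=1/(s+k)$, we have $\Sigma_l(0)\to\psi(u+s)-\psi(s)$, where $\psi$ is the digamma function. By (3), the derivative of $\Sigma_l$ telescopes to $-lW_{l-1}(y)$.

The measure $l(1-y)\bigl(y+(1-y)\xi\bigr)^{l-1}d\xi$ on $(0,1)$ has mass $1-y^l$, and its density tends to zero uniformly away from $\xi=1$. So $lW_{l-1}(y)\to1/(1-y)$. The convergence is bounded on $[0,x]$, because $W_{l-1}$ is nondecreasing. Hence, uniformly on $[0,x]$,

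$$
\Sigma_l(y)\to\psi(u+s)-\psi(s)+\log(1-y)=\partial_s\log f(y).
$$

Letting $l\to\infty$ proves the formula. ∎

From now on, let $r=p/2$, $s=\nu/2$ and $x=x_\nu$, so that $I_x(r,s)=1-\alpha$. Put

$$
t=\frac{\Lambda(\nu)}2,\qquad \varepsilon=-\frac{d}{ds}\log t,\qquad Y=sz=\frac{pF_\nu}2,\qquad R=s+r,\qquad S=s+Y,
$$

and define

$$
H(M)=\sum_k\frac{w_k}{R+k}\cdot\frac{M-1}{M+k}.
$$

The function $H$ is strictly increasing for $M>0$, and $H(M)\to\kappa(r)$ as $M\to\infty$.

**Lemma A.2.** *We have*

$$
\frac{dx}{ds}=-(1-x)\kappa(r),\qquad \varepsilon=\mathbb E\,H(R+J+1), \tag{5}
$$

*where the random variable $J\in\{0,1,\dots\}$ has the distribution determined by*

$$
\frac{(i+1)\,\mathbb P(J=i+1)}{\mathbb P(J=i)}=\rho(i):=xt\,\frac{R+i}{r+1+i}. \tag{6}
$$

*Proof.* Since $\partial_xI_x(u,s)=g(u)/(1-x)$, the first formula follows by differentiating $I_x(r,s)=1-\alpha$ and using Lemma A.1.

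The power at noncentrality $2t$ is the Poisson mixture

$$
\pi(s,t)=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,Q_j,\qquad Q_j=1-I_x(r+j,s).
$$

For $j\ge1$, the standard recurrence of the incomplete beta function gives $Q_j-Q_{j-1}=g(r+j)/(R+j-1)$. Along $x=x(s)$ we have $Q_0=\alpha$ and, by Lemma A.1,

$$
\frac{dQ_j}{ds}=g(r+j)\bigl(\kappa(r)-\kappa(r+j)\bigr)=j\,(Q_j-Q_{j-1})\,H(R+j).
$$

These derivatives are bounded in $j$, locally uniformly in $s$, because $g(r+j)=O(j^sx^j)$. So we may differentiate termwise. With $\omega_i=e^{-t}t^i(Q_{i+1}-Q_i)/i!$ we obtain

$$
\partial_t\pi=\sum_{i\ge0}\omega_i>0,\qquad \partial_s\pi=t\sum_{i\ge0}\omega_iH(R+i+1). \tag{7}
$$

Implicit differentiation of $\pi(s,t)=P$ gives $\varepsilon=\partial_s\pi/(t\,\partial_t\pi)$. This is (5) with $\mathbb P(J=i)$ proportional to $\omega_i$. Finally, (6) follows from $g(u+1)/g(u)=x(u+s)/u$. ∎

The next lemma bounds the critical value. Its first inequality, $pF_\nu\ge q$, is familiar from the tables.

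**Lemma A.3.** *Let $\eta=\sqrt{1+z}$ and $U=s(\eta-1)$. If $q\ge p$, then $Y\ge q/2$. If $q\ge2p$, then $U\ge q/4$.*

*Proof.* Put $\mu=(R+S)/2$. By (2),

$$
\kappa(r)\ge z\sum_k\frac1{(R+k)(S+k)}\ge z\sum_k\frac1{(\mu+k)^2}>\frac{2z}{R+S}.
$$

By (5), $dz/ds=-(1+z)\kappa(r)$. Using $S=s\eta^2$, we obtain

$$
\frac{dY}{ds}=z-S\kappa(r)<z\,\frac{r-Y}{R+S},\qquad 
\frac{dU}{ds}=\eta-1-\frac{s\eta\,\kappa(r)}2<(\eta-1)\,\frac{r-U}{R+S}.
$$

So each of $Y$ and $U$ is strictly decreasing wherever it is at least $r$. As $s\to\infty$, we have $Y\to q/2$ and $U=Y/(\eta+1)\to q/4$.

Suppose that one of these limits exceeds $r$. The corresponding function cannot take a value $\le r$, because it would decrease after the last point with such a value. Hence it decreases on all of $(0,\infty)$ and stays above its limit. The case where the limit equals $r$ follows by continuity in $\alpha$. ∎

By (2), for $M>1$,

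$$
H(M)>zL(M),\qquad L(M):=\sum_k\frac{M-1}{(R+k)(S+k)(M+k)}. \tag{8}
$$

**Lemma A.4.** *For arbitrary $R,S>0$ the following hold.*

*(i) If $S\ge R+2$, then $L\bigl(\frac{R+S}2\bigr)\ge\frac1{R+S}$.*

*(ii) If $S\le R+2$, then $L(R+1)\ge\frac1{R+S}$.*

*(iii) If $S\ge R$, then $L(R+1)\ge\frac1{2S}$.*

*Proof.* We use the telescoping sum

$$
\sum_k\frac1{(\mu+k-1)(\mu+k)(\mu+k+1)}=\frac1{2\mu(\mu-1)},\qquad\mu>1. \tag{9}
$$

(i) With $\mu=(R+S)/2$ we have $(R+k)(S+k)\le(\mu+k)^2-1$. Now apply (9).

(ii) Write $L(R+1)=\varphi(S)=\sum_k\tau_k/(S+k)$, where the weights $\tau_k=R/((R+k)(R+k+1))$ sum to 1. By the Cauchy–Schwarz inequality,

$$
(1/\varphi)'=\varphi^{-2}\sum_k\tau_k(S+k)^{-2}\ge1 .
$$

By (9), $1/\varphi(R+2)=2R+2$. Hence $1/\varphi(S)\le2R+2-(R+2-S)=R+S$.

(iii) The product $S\varphi(S)$ increases with $S$, and $R\varphi(R)\ge1/2$ by (ii). ∎

We shall use three known facts on log-concavity.

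- The central or noncentral $\chi^2$-density with at least 2 d.f. is log-concave (Finner and Roters, 1997; see also Yu, 2011, Theorem 1).
- Convolutions of log-concave densities are log-concave.
- Grünbaum's inequality: if a real random variable $X$ has a log-concave density, then $\mathbb P(X\ge\mathbb EX)\ge1/e$ and $\mathbb P(X\le\mathbb EX)\ge1/e$ (Lovász and Vempala, 2007, Lemma 5.4).

**Lemma A.5.** *(i) If $s\ge1$ and $P\ge1-1/e$, then $t\ge Y-r-\frac12$.*

*(ii) If $p$ is a positive integer and $\alpha\le0.15$, then $q\ge p+1$.*

*Proof.* (i) Let $p'=\max(p,2)$ and $X=\chi^2_{p'}(2t)-z\chi^2_\nu$, with independent terms. The $F$-test rejects when the numerator sum of squares exceeds $z$ times the denominator sum of squares. Since $p'\ge p$, it follows that $\mathbb P(X>0)\ge P$.

The density of $X$ is log-concave and positive on $\mathbb R$. If $\mathbb EX<0$, then $\mathbb P(X\le0)>\mathbb P(X\le\mathbb EX)\ge1/e$, a contradiction. Thus $p'+2t\ge2Y$, and the claim follows from $p'\le2r+1$.

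(ii) We have $\mathbb P(\chi_1^2>2)>0.157$. Let $p\ge2$. On $[p,p+1]$ the $\chi_p^2$-density is at most its value $r^re^{-r}/(2\Gamma(r+1))$ at $p$. By Stirling's inequality this is less than $1/(2\sqrt{2\pi})<0.2$. Hence $\mathbb P(\chi_p^2>p+1)>1/e-0.2>0.15$. ∎

**Lemma A.6.** *Let $s\ge1$ and $m=\mathbb EJ$. Then $\varepsilon\ge H(R+m)$. If in addition $P\ge1-1/e$ and $\Delta:=S-R>2$, then $m\ge\Delta/2$.*

*Proof.* Since $s\ge1$, the function $\rho$ in (6) is nonincreasing and convex on $[0,\infty)$. By (6), $\mathbb E[Jf(J-1)]=\mathbb E[\rho(J)f(J)]$ for every $f\ge0$. In particular, $m=\mathbb E\rho(J)$.

Take $f(i)=1/(D+i)$ with $D>1$. Both $\rho$ and $f$ are nonincreasing, so Chebyshev's association inequality gives

$$
m\,\mathbb Ef(J)\le\mathbb E[\rho(J)f(J)]=\mathbb E\frac J{D+J-1}\le1-(D-1)\,\mathbb Ef(J).
$$

Thus $\mathbb E[1/(D+J)]\le1/(D+m-1)$. Write $(M-1)/(M+k)=1-(k+1)/(M+k)$ in the definition of $H$, and apply this bound with $D=R+k+1$. By (5) we obtain $\varepsilon\ge H(R+m)$.

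For the second claim, suppose that $m<\Delta/2$. Jensen's inequality gives $m\ge\rho(m)\ge\rho(\Delta/2)$. We have $x=Y/S=Y/(R+\Delta)$, $Y=r+\Delta$ and $R\ge r+1$. Hence

$$
\rho(\Delta/2)=\frac{tY}{r+1+\Delta/2}\cdot\frac{R+\Delta/2}{R+\Delta}\ge\frac{tY}{r+1+\Delta}=\frac{tY}{Y+1}.
$$

By Lemma A.5(i), $t\ge\Delta-\frac12>\frac34\Delta$. Also $Y>2$, so $Y/(Y+1)>\frac23$. Thus $m>\Delta/2$, a contradiction. ∎

**Proof of Theorem 2.1.** Fix $s$. As $P$ increases from $\alpha$ to 1, the value $t$ increases from 0 to $\infty$. By (6), the laws of $J$ form an exponential family with natural parameter $\log t$, and $J\to\infty$ in probability as $t\to\infty$. Since $H$ is strictly increasing, (5) shows that $\varepsilon$ is strictly increasing in $P$, with limit $\kappa(r)$. Therefore

$$
\log\frac{\Lambda(\nu_1,P)}{\Lambda(\nu_2,P)}=\int_{\nu_1/2}^{\nu_2/2}\varepsilon\,ds
$$

is strictly increasing in $P$. By monotone convergence and (5), its limit as $P\to1$ is $\int\kappa(r)\,ds=\log\varrho_+$.

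By (7), $\partial_t\pi(s,0)=g(r+1)/R=\gamma_\nu/r$. Hence $\Lambda(\nu,P)\sim p(P-\alpha)/\gamma_\nu$ as $P\to\alpha$, and the ratio tends to $\varrho_-$. The ratio is continuous, so its range is $(\varrho_-,\varrho_+)$.

Finally, let $P$ be the power of test 2, so that $\lambda=\Lambda(\nu_2,P)$. The power of test 1 minus $P$ has the sign of $\varrho-\Lambda(\nu_1,P)/\Lambda(\nu_2,P)$. This gives (i)–(iii). ∎

**Proof of Theorem 2.3.** By (5),

$$
0<H(R+1)\le\varepsilon<\kappa(r). \tag{10}
$$

In particular, $\Lambda$ is strictly decreasing.

(i) By (5) and (10), $\frac d{ds}\log\bigl(t(1-x)\bigr)=\kappa(r)-\varepsilon>0$. It remains to note that $1/(1-x)=1+pF_\nu/\nu$.

(ii) By Lemma A.3, $Y\ge q/2\ge r$, and so $S\ge R$. By (8), (10) and Lemma A.4(iii),

$$
\varepsilon>\frac z{2S}=\frac Y{2s(s+Y)}\ge\frac{q/2}{2s(s+q/2)}=-\frac d{ds}\log\sqrt{1+\frac q{2s}} .
$$

(iii) We first show that $\varepsilon>z/(R+S)$. If $S\le R+2$, this follows from (8), (10) and Lemma A.4(ii). If $S>R+2$, then Lemma A.6 gives $\varepsilon\ge H(R+m)\ge H((R+S)/2)$, and we apply (8) and Lemma A.4(i).

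By Lemma A.3, $U\ge q/4\ge r$. Hence $R\le s+U=s\eta$ and $R+S\le s\eta(1+\eta)$. Since $z=\eta^2-1$,

$$
\varepsilon>\frac{\eta-1}{s\eta}=\frac U{s(s+U)}\ge\frac{q/4}{s(s+q/4)}=-\frac d{ds}\log\Bigl(1+\frac q{4s}\Bigr).
$$

(iv) Let $s>2$. Using (2) in (5) and comparing the sums with integrals, we get

$$
\frac{zR}{2(S+r+1)^2}\le\varepsilon\le\frac{z(R+m)}{2(s-2)^2}.
$$

As $s\to\infty$ we have $sz\to q/2$. The mean $m\le\rho(0)=xtR/(r+1)$ stays bounded, because $t$ decreases and $xR\to q/2$. So $\varepsilon\sim q/(4s^2)$, which is the assertion since $\nu=2s$. ∎

**Proof of Theorem 2.5.** Let $K_0=2$ in class I and $K_0=4$ in class II. For large $\delta$ the smallest design is feasible, so $K=K_0$ occurs.

*Step 1: designs of equal size.* For given $N$, decreasing $K$ strictly increases $\nu$. By (1), decreasing $K$ and $n$ does not decrease $\lambda$. Hence, in an optimal design, $n$ is the least prime factor of $N$. In class II, $n\le c$ are the two least prime factors of $N$, counted with multiplicity, so that $K\in\{4,6,9\}$ or $K\ge10$.

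If such a design has $K>K_0$, then $K_0$ does not divide $N$, and so no design with $K=K_0$ has the minimal size. Thus (iii) follows from (i) and (ii).

For a design of this form with $K>K_0$, let $j\in\{1,\dots,K_0-1\}$ be the remainder of $N$ modulo $K_0$. In class I we have $j=1$. In class II we have $j=2$ for $K=6$, and $j\in\{1,3\}$ for $K=9$. In all cases $K\ge K_0+j$. We compare the design with its *competitor*, which has non-pivot parameters equal to 2 and pivot $b'=(N-j)/K_0>b$. Put

$$
\nu=d(b-1),\qquad\nu'=d(b'-1),\qquad\phi=\frac{2j}{K-K_0}.
$$

*Step 2: the excluded values do not occur.* In every case that (i) and (ii) exclude and Step 1 allows, we have $q/d\ge\phi$. For $K\ge10$ in class II, this holds because $\phi\le1$ and $q\ge p+1\ge d$ by Lemma A.5(ii).

By (1), the noncentrality of the competitor is at least $\lambda(N-j)/N$. So if

$$
\frac{\Lambda(\nu)}{\Lambda(\nu')}\ge\frac N{N-j}, \tag{11}
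$$

then the smaller competitor is feasible whenever the design is, and the design is not optimal. We prove (11), using that $(1+\zeta/\nu)/(1+\zeta/\nu')$ increases with $\zeta\ge0$.

Suppose first that $K=3$ in class I or $K=6$ in class II. Then $b\ge3$, $b'=(3b-1)/2$ and $q\ge2d\ge2p$. Theorem 2.3(iii) gives

$$
\frac{\Lambda(\nu)}{\Lambda(\nu')}>\frac{1+d/\nu}{1+d/\nu'}=\frac{b(b'-1)}{(b-1)b'}=\frac{3b}{3b-1}=\frac N{N-j}.
$$

In the other cases, Theorem 2.3(ii) and $K\ge K_0+j$ give

$$
\frac{\Lambda(\nu)^2}{\Lambda(\nu')^2}>\frac{1+\phi K/(N-K)}{1+\phi K_0/(N-j-K_0)}\ge1+\frac{2j}{N-K+\phi K_0}. \tag{12}
$$

Since $(N-j/2)(N-3j/2)\le(N-j)^2$, we also have

$$
\frac{N^2}{(N-j)^2}\le1+\frac{2j}{N-3j/2}.
$$

So (11) holds if $K\ge\phi K_0+3j/2$. This is true for $K\ge5$ in class I, where $\phi\le2/3$. In class II it is true for $K\ge10$, where $\phi\le1$, and for $K=9$ with $j=1$.

There remains $K=9$ with $j=3$. Here $\phi=6/5$ and $N\ge27$, and the middle expression in (12) equals

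$$
\frac{(N+\frac95)(N-7)}{(N-9)(N-\frac{11}5)}.
$$

This exceeds $N^2/(N-3)^2$, because

$$
(N+\tfrac95)(N-7)(N-3)^2-N^2(N-9)(N-\tfrac{11}5)=\tfrac15\,(39N^2+144N-567)>0 .
$$

*Step 3: the listed values occur.* Fix a listed value with $K>K_0$, and let $b$ be a large prime with $b\equiv3\pmod4$. By Step 1, this design is the most powerful one of its size. We have $j=1$ in class I, $j=2$ for $K=6$, and $j=3$ for $K=9$. In each case the stated condition reads $q(K-K_0)<2jd$.

First let $\sigma_1^2=\sigma_2^2=0$. A design is then feasible if and only if $\theta/\sigma^2$ is at least its *threshold* $\Lambda(\nu)/N$. By Theorem 2.3(iv), for large $b$,

$$
\log\frac{\Lambda(\nu)}{\Lambda(\nu')}=\frac{q(K-K_0)}{2dN}\,(1+o(1))<\frac jN<\log\frac N{N-j}.
$$

So the competitor has a strictly larger threshold than our design.

We claim that the same holds for every design of size $N''<N$. If $N''\le N-j$, its pivot is at most $b'$, and its threshold is at least that of the competitor. The case $N-j<N''<N$ arises only in class II. Then $N''$ is divisible by neither 3 nor 4, so the product of its non-pivot parameters is at least $10>K$. Its pivot is therefore less than $b$, and its threshold is again larger than ours.

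Choose $\theta/\sigma^2$ strictly between our threshold and the least threshold of the smaller designs. Then our design is optimal. This choice imposes finitely many strict inequalities, which persist for small positive $\sigma_1^2$ and, where present, $\sigma_2^2$. ∎
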